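\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DoF}{\mathrm{DoF}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{On the Discontinuity of the Degrees-of-Freedom of the\\ Gaussian Interference Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Etkin and Ordentlich proved two theorems about real, scalar Gaussian interference channels with $K\ge 3$ users and non-zero gains. Such a channel has $K/2$ degrees-of-freedom if its cross gains are rational and its direct gains are irrational algebraic numbers, and it has strictly fewer if all of its gains are rational. We give short proofs of both theorems from textbook information theory. The first, for arbitrary irrational direct gains, follows from one union bound, in place of Roth's theorem or fractal geometry. The second follows from the data processing inequality, with no reduction to a discrete channel and no single-letter formula.
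\end{abstract}

\section{Introduction}

In a $K$-user Gaussian interference channel (GIFC), each of $K$ transmitters has a message for its own receiver, and each receiver hears a noisy linear combination of everything that is sent. For two users, the capacity region is known to within a constant gap~\cite{ETW}. For more users, much of the literature concerns a coarser quantity, the degrees-of-freedom, which measures how fast the sum capacity grows with the power. Interference alignment~\cite{CJ} showed that this quantity can be proportional to $K$. Etkin and Ordentlich~\cite{EO} then discovered that it depends on the arithmetic nature of the gains. The purpose of this paper is to give an elementary proof of their result.

Let $H=[h_{ij}]$ be a real $K\times K$ matrix, where $h_{ij}$ is the gain from transmitter $i$ to receiver $j$. In each channel use, receiver $j$ observes
\begin{equation}
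Y_j=\sum_{i=1}^K h_{ij}X_i+Z_j ,
\label{eq:channel}
\end{equation}
where the $Z_j$ are standard Gaussian and independent across receivers and time. If $\mathcal{C}(H,P)$ is the capacity region when every transmitter has power $P$, then
\[
\DoF(H)=\limsup_{P\to\infty}\ \sup_{\mathbf{R}\in\mathcal{C}(H,P)}\frac{R_1+\dots+R_K}{\frac12\log P}.
\]
The matrix $H$ is \emph{fully connected} if none of its entries is zero. For such $H$ and $K\ge2$, H{\o}st-Madsen and Nosratinia~\cite{HN} showed that $\DoF(H)\le K/2$. We prove the following.

\begin{theorem}
\label{thm:irr}
Let $K\ge2$, and let $H$ be fully connected, with irrational diagonal entries and rational off-diagonal entries. Then $\DoF(H)=K/2$.
\end{theorem}

\begin{theorem}
\label{thm:rat}
Let $K\ge3$, and let $H$ be fully connected, with rational entries. Then $\DoF(H)<K/2$. More precisely, for distinct $i,j,k$ write
\begin{equation}
\frac{h_{jj}h_{ki}}{h_{ji}h_{kj}}=\frac pq
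\label{eq:ratio}
\end{equation}
in lowest terms, and let $m$ be the largest value of $|p|+|q|$ that occurs. Then
\[
\DoF(H)\le \frac K2-\frac{K}{24m+2}.
\]
\end{theorem}

If $H$ is as in Theorem~\ref{thm:rat}, then adding an arbitrarily small irrational number to its diagonal gives a matrix as in Theorem~\ref{thm:irr}. This yields the main conclusion of~\cite{EO}.

\begin{corollary}
For $K\ge3$, every fully connected rational matrix is a point of discontinuity of $\DoF$.
\end{corollary}

Theorem~\ref{thm:irr} was proved in~\cite{EO} for algebraic diagonal entries, by means of Roth's theorem on rational approximation. Wu, Shamai and Verd\'u~\cite{WSV} recovered and generalized the results of~\cite{EO} through R\'enyi's information dimension and self-similar inputs. Stotz and B\"olcskei~\cite{SB} freed such inputs from separation conditions by invoking Hochman's theorem on self-similar measures, and the sufficient condition that G\"ul et al.~\cite[Theorem~1]{Gul} obtain in this way contains Theorem~\ref{thm:irr} as stated here. Thus the removal of algebraicity is not new.

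Our signals, like those of real interference alignment~\cite{MGMK} and of~\cite{WSV,SB}, are weighted sums of digits, and as in~\cite{SB} we fix the digit set before letting the number of digits grow. The difference is that our weights are independent random numbers, rather than monomials in the gains or powers of one ratio. The required minimum distance then follows from a union bound. This estimate is the one behind the easy half of the Khintchine--Groshev theorem, and random design parameters have been used for alignment before~\cite{Wang}. Our observation is that, with many digits of a fixed size, nothing more is needed.

The proof of Theorem~\ref{thm:rat} in~\cite{EO} passes to a deterministic integer channel, prunes its codebooks, converts entropies into cardinalities, and applies the Balog--Szemer\'edi--Gowers theorem, Ruzsa's covering lemma and the Pl\"unnecke--Ruzsa inequality. The closest earlier proof to ours is that of~\cite{WSV}, which works with entropy throughout (see also the accounts in~\cite{MK,Gul}, which we follow). It derives a single-letter formula for $\DoF(H)$ in terms of information dimension, and combines it with a bound on the discrete entropy of $pU+qV$ in terms of the entropies of $U$, $V$ and $U+V$. That bound was extended to differential entropy in~\cite{MK}.

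We keep the three-user configuration of~\cite{EO} and use an entropy bound of the kind introduced in~\cite{WSV}, with two simplifications. First, we move part of the receiver noise to the transmitters. The bound then applies directly to the codewords, so that quantization, information dimension and single-letterization all drop out. Second, we obtain the bound itself, for all $p$ and $q$ at once, from one subtraction rule whose proof takes two lines.

Section~\ref{sec:notation} lists the standard facts that we assume. Sections~\ref{sec:irr} and~\ref{sec:rat} prove Theorems~\ref{thm:irr} and~\ref{thm:rat}, each after a brief outline. Section~\ref{sec:example} applies the converse to the triangular channels of~\cite{EO}, and Section~\ref{sec:conclusion} concludes.

\section{Notation and definitions}
\label{sec:notation}

Logarithms are to base two. We write $\Ent$ for discrete entropy, $\ent$ for differential entropy and $I$ for mutual information. We always take $P\ge1$, and the constants implied by $O(\cdot)$ depend only on $H$.

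In a code of block length $n$, transmitter $i$ maps a message $W_i$, uniform on a set of size $2^{\lceil nR_i\rceil}$, to a codeword in $\R^n$ of squared norm at most $nP$. The messages are independent, and receiver $j$ estimates $W_j$ from its $n$ observations. The region $\mathcal{C}(H,P)$ consists of the tuples $\mathbf{R}=(R_1,\dots,R_K)$ for which all $K$ error probabilities can be made to vanish as $n\to\infty$.

Besides basic properties of entropy, we use Fano's inequality, the data processing inequality and the Gaussian maximum entropy bound~\cite{CT}. We also use the random coding bound for treating interference as noise~\cite[Chapter~6]{EGK}: if the inputs $X_i$ in~\eqref{eq:channel} are independent and take finitely many values in $[-\sqrt P,\sqrt P]$, then
\begin{equation}
0\le R_j<I(X_j;Y_j)\ \text{ for all } j\quad\Longrightarrow\quad \mathbf{R}\in\mathcal{C}(H,P).
\label{eq:tin}
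\end{equation}

Call a random vector in $\R^n$ \emph{smooth} if it is the sum of a finitely valued vector and independent white Gaussian noise of positive variance. A smooth vector has finite differential entropy, and a non-trivial linear combination of independent smooth vectors is smooth. For independent smooth $A,B$ and real $t\ne0$, we have $\ent(A+B)\ge\ent(A)$ and $\ent(tA)=\ent(A)+n\log|t|$.

\section{Channels with exactly $K/2$ degrees-of-freedom}
\label{sec:irr}

Each user sends a weighted sum of $L$ digits from $\{1,\dots,N\}$, and all users share the same weights. Each receiver therefore sees a weighted sum of $L$ received digits. Since the cross gains are rational, a received digit has only $O(N^2)$ possible values. Since the direct gain is irrational, it determines the desired digit. The possible values may lie extremely close together, but the next lemma shows that we pay for this only once, however large $L$ is.

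\begin{lemma}
\label{lem:weights}
Let $D\subset\R$ be a finite set whose non-zero elements have absolute value at least $\delta>0$. Let $L\ge1$ and $T=3|D|^L/\delta$. Then there is $\bg\in[0,T]^L$ such that $|\langle\bg,\bd\rangle|>1$ for every non-zero $\bd\in D^L$.
\end{lemma}

\begin{proof}
Choose $\bg$ uniformly from $[0,T]^L$. A non-zero $\bd\in D^L$ has a coordinate with $|d_\ell|\ge\delta$. Given the other coordinates of $\bg$, the event $|\langle\bg,\bd\rangle|\le1$ confines $g_\ell$ to an interval of length at most $2/\delta$. So the probability that this event occurs for some non-zero $\bd$ is at most $|D|^L\cdot 2/(\delta T)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
The upper bound is that of~\cite{HN}, and is reproved after~\eqref{eq:pair} below. For the lower bound, fix an integer $N\ge2$ and let
\[
D=\Big\{\sum_{i=1}^K h_{ij}a_i\ :\ 1\le j\le K,\ \ a_i\in\Z,\ |a_i|<N\Big\}.
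\]
For each $j$, the term $h_{jj}a_j$ takes fewer than $2N$ values. The other terms add up to a fraction with a fixed denominator and a numerator of size $O(N)$. Hence $|D|\le\kappa N^2$, where $\kappa\ge1$ depends only on $H$. Let $\delta$ be the least absolute value of a non-zero element of $D$. Given $L$, take $T$ and $\bg$ from Lemma~\ref{lem:weights}.

Let $\ba_1,\dots,\ba_K$ be independent and uniform on $\{1,\dots,N\}^L$, and put $X_i=\langle\bg,\ba_i\rangle$. Then
\begin{equation}
|X_i|\le LNT\le 3LN(\kappa N^2)^L/\delta
\label{eq:amp}
\end{equation}
and
\[
Y_j=\langle\bg,\bb_j\rangle+Z_j,\qquad\text{where}\quad \bb_j=\sum_{i=1}^K h_{ij}\ba_i .
\]
Two distinct values of $\bb_j$ differ by a non-zero element of $D^L$, so their inner products with $\bg$ differ by more than $1$. The pair $(Y_j,\lfloor Z_j\rfloor)$ locates $\langle\bg,\bb_j\rangle$ in an interval of length $1$, and therefore determines $\bb_j$. In turn $\bb_j$ determines $\ba_j$, for otherwise a non-zero integer multiple of $h_{jj}$ would be rational. Consequently
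\[
I(X_j;Y_j)=I(\ba_j;Y_j)\ge L\log N-\Ent(\lfloor Z_j\rfloor),
\]
and $\Ent(\lfloor Z_j\rfloor)$ is a finite absolute constant.

For large $P$, let $L$ be the largest integer for which the right side of~\eqref{eq:amp} is at most $\sqrt P$. As $N$ and $\delta$ are fixed, $L\sim\frac12\log P/\log(\kappa N^2)$ as $P\to\infty$. By~\eqref{eq:tin},
\[
\DoF(H)\ge\frac{K\log N}{\log(\kappa N^2)},
\]
and the right side tends to $K/2$ as $N\to\infty$.
\end{proof}

\section{Degrees-of-freedom for rational gains}
\label{sec:rat}

Take three users $i,j,k$, and let $U$ and $V$ be the signals of $j$ and $k$ as they arrive at receiver $i$. If each of the three rates is close to $\frac14\log P$, then $U$ and $V$ must align, in the sense that
\begin{equation}
\Delta=2\ent(U+V)-\ent(U)-\ent(V)
\label{eq:Delta}
\end{equation}
is small compared with $n\log P$. At receiver $j$ the same signals arrive as a multiple of $pU+qV$, with $p,q$ as in~\eqref{eq:ratio}. We show that the entropy of $pU+qV$ exceeds that of $V$ by at most a constant times $\Delta$, which leaves too little room for the message of user $j$.

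\subsection{A supporting bound on the rates}

\begin{lemma}
\label{lem:rates}
Let $H$ have non-zero diagonal entries and let $\mathbf{R}\in\mathcal{C}(H,P)$. For some $n$ there are independent smooth vectors $\tX_1,\dots,\tX_K$ in $\R^n$ such that, for every $j$,
\begin{align}
nR_j&\le \ent(\tX_j)+O(n), \label{eq:a}\\
nR_j&\le \ent(h_{jj}\tX_j+J)-\ent(J)+O(n), \label{eq:b}\\
nR_j&\le \tfrac n2\log P-\ent(J)+O(n). \label{eq:c}
\end{align}
Here $J=\sum_{i\in S}h_{ij}\tX_i$, and $S$ is any non-empty set of users $i\ne j$ with $h_{ij}\ne0$.
\end{lemma}

\begin{proof}
By Fano's inequality there is a code, of some length $n$, whose codewords $X_i\in\R^n$ and outputs $Y_j\in\R^n$ satisfy $nR_j\le I(W_j;Y_j)+n$ for all $j$. Fix $\sigma>0$, depending only on $H$, such that $\sigma^2\sum_i h_{ij}^2<1$ for all $j$. Put $\tX_i=X_i+\sigma G_i$, where the $G_i$ are standard Gaussian vectors, independent of each other and of the messages.

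Starting from $h_{jj}\tX_j+J$, add the missing terms $h_{ij}\tX_i$ and fresh white Gaussian noise of variance $1-\sigma^2\sum_i h_{ij}^2$. What we add is independent of $(W_j,\tX_j,J)$, and the result has the same joint law with $W_j$ as $Y_j$ has. By data processing,
\[
nR_j\le I(W_j;\,h_{jj}\tX_j+J)+n .
\]
This also holds with $J=0$, when the mutual information equals $\ent(\tX_j)-\ent(\sigma G_j)$. That gives~\eqref{eq:a}. For non-empty $S$, the mutual information is at most $I(\tX_j;h_{jj}\tX_j+J)$, which gives~\eqref{eq:b}. Finally, $E\|h_{jj}\tX_j+J\|^2=O(nP)$, so~\eqref{eq:c} follows from~\eqref{eq:b} and the Gaussian maximum entropy bound.
\end{proof}

Adding~\eqref{eq:c} with $S=\{i\}$ to~\eqref{eq:a} for user $i$ gives
\begin{equation}
R_i+R_j\le\tfrac12\log P+O(1)\qquad\text{if } i\ne j \text{ and } h_{ij}\ne0 .
\label{eq:pair}
\end{equation}
For fully connected $H$ and $K\ge2$, averaging over pairs yields $\DoF(H)\le K/2$.

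\subsection{Supporting entropy inequalities}

Both parts of the next lemma are known. The first is Ruzsa's triangle inequality for entropy~\cite{Ruz}, which does not require $A$ and $B$ to be independent~\cite[Section~2]{GMT}. The second goes back to Kaimanovich and Vershik~\cite{KV}. We include the proofs by data processing, following~\cite{KM}.

\begin{lemma}
\label{lem:dp}
Let $A,B,C$ be random vectors in $\R^n$, with $C$ independent of $(A,B)$. Whenever the entropies involved are finite,
\begin{align}
\ent(A-B)&\le \ent(A+C)+\ent(B+C)-\ent(C), \label{eq:T}\\
\intertext{and, if $A$ and $B$ are also independent,}
\ent(A+B+C)&\le \ent(A+C)+\ent(B+C)-\ent(C). \label{eq:K}
\end{align}
\end{lemma}

\begin{proof}
We have $\ent(A+C)-\ent(C)=I(A,B;A+C)$. By data processing, this is at least
\[
I(A-B;A+C)=\ent(A-B)-\ent(B+C\mid A+C)\ge \ent(A-B)-\ent(B+C).
\]
It also equals $I(A;A+C)$, which in the independent case is at least
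\[
I(A;A+B+C)=\ent(A+B+C)-\ent(B+C).\qedhere
\]
\end{proof}

\subsection{Main lemma}

Up to the constant, the following bound is the one in~\cite[Theorem~14]{WSV} and~\cite{MK}. Related estimates in finite groups, also proved by changing a coefficient one step at a time, appear in~\cite{GGMT,Sun}.

\begin{lemma}
\label{lem:main}
Let $U,V$ be independent smooth vectors, and define $\Delta\ge0$ by~\eqref{eq:Delta}. For all non-zero integers $p,q$,
\[
\ent(pU+qV)-\ent(V)\le 3(|p|+|q|)\,\Delta .
\]
\end{lemma}

\begin{proof}
Let $V',V''$ be copies of $V$ such that $U,V,V',V''$ are independent. For an integer combination $A$ of $U$ and $V$, put
\[
\nu(A)=\ent(A+V')-\ent(V).
\]
Then $\nu(0)=0$, and $\nu(U)\le\Delta$ because $\ent(U+V)\ge\ent(U)$. Also $\nu(V)\le\Delta$, because~\eqref{eq:K} gives
\[
\ent(V+V')\le\ent(V+V'+U)\le2\ent(U+V)-\ent(U).
\]
For any two integer combinations $A$ and $B$, apply~\eqref{eq:T} to the triple $(A+V',B,V'')$ and then~\eqref{eq:K} to the triple $(A,V'',V')$:
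\begin{align*}
\ent(A+V'-B)&\le\ent(A+V'+V'')+\nu(B)\\
&\le\ent(A+V')+\nu(V)+\nu(B).
\end{align*}
This gives the subtraction rule
\begin{equation}
\nu(A-B)\le\nu(A)+\nu(B)+\Delta .
\label{eq:sub}
\end{equation}
Taking $A=0$ shows that $\nu(-U)$ and $\nu(-V)$ are at most $2\Delta$. By~\eqref{eq:sub} again, subtracting any of $\pm U,\pm V$ raises $\nu$ by at most $3\Delta$. We reach $pU+qV$ from $0$ in $|p|+|q|$ such steps, so
\[
\ent(pU+qV)-\ent(V)\le\nu(pU+qV)\le3(|p|+|q|)\Delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rat}}

Let $\mathbf{R}\in\mathcal{C}(H,P)$, and take $n$ and $\tX_1,\dots,\tX_K$ from Lemma~\ref{lem:rates}. For distinct $i,j,k$, put $U=h_{ji}\tX_j$ and $V=h_{ki}\tX_k$. Applying~\eqref{eq:c} at receiver $i$ with $J=U+V$, and~\eqref{eq:a} to users $j$ and $k$, we get
\[
\Delta\le n(\log P-2R_i-R_j-R_k)+O(n).
\]
With $p,q$ as in~\eqref{eq:ratio} and $t=h_{kj}/(qh_{ki})$, we have $h_{jj}\tX_j=tpU$ and $h_{kj}\tX_k=tqV$. So~\eqref{eq:b} at receiver $j$ with $S=\{k\}$, followed by Lemma~\ref{lem:main}, gives
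\[
nR_j\le\ent(pU+qV)-\ent(V)+O(n)\le c\Delta+O(n),\qquad\text{where } c=3m .
\]
Together, these say that
\begin{equation}
2cR_i+(c+1)R_j+cR_k\le c\log P+O(1).
\label{eq:triple}
\end{equation}
Sum~\eqref{eq:triple} over the $K$ triples $(i,i+1,i+2)$, taken modulo $K$; their entries are distinct because $K\ge3$. The result is $(4c+1)\sum_i R_i\le cK\log P+O(1)$. Hence
\[
\DoF(H)\le\frac{2cK}{4c+1}=\frac K2-\frac K{8c+2}=\frac K2-\frac K{24m+2},
\]
which proves the theorem. \qed

\begin{remark}
The constant in~\cite{WSV} is logarithmic in $|p|$ and $|q|$. Our argument gives this order too, by the binary expansion device of Bukh~\cite{Buk}. Applying~\eqref{eq:T} to $(2A,-V',2V'')$, and then~\eqref{eq:sub}, gives
\[
\nu(2A)\le\nu(A)+\nu(-2V)\le\nu(A)+4\Delta .
\]
If $|p|,|q|<2^b$, we reach $pU+qV$ from $0$ in $b$ rounds, each consisting of a doubling and at most two of the earlier steps. Thus $\nu(pU+qV)\le10b\Delta$, and we may take $c=10\lceil\log m\rceil$ above.
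\end{remark}

\section{A three-user example}
\label{sec:example}

The explicit bounds of~\cite{EO} concern the matrices
\[
H_{p,q}=\begin{bmatrix}1&0&0\\ 1&p&0\\ 1&q&1\end{bmatrix},\qquad p,q\in\Z\setminus\{0\},
\]
for which the main lemma of that paper gives $\DoF(H_{p,q})\le\frac32-1/(24\max\{|p|,|q|\}+62)$. The short proof loses nothing here. The derivation of~\eqref{eq:triple} for $(i,j,k)=(1,2,3)$ uses only links that are present in $H_{p,q}$, and it allows $c=3(|p|+|q|)$. Add to~\eqref{eq:triple} the bound~\eqref{eq:pair} on $R_1+R_3$, and $c$ times the bound~\eqref{eq:pair} on $R_2+R_3$. This gives
\[
(2c+1)(R_1+R_2+R_3)\le(3c+1)\tfrac12\log P+O(1),
\]
and therefore
\[
\DoF(H_{p,q})\le\frac32-\frac1{4c+2}=\frac32-\frac1{12(|p|+|q|)+2}.
\]
For the example $(p,q)=(2,1)$ of~\cite{EO} we may take $c=4$, since
\[
\ent(2U+V)-\ent(V)=\nu(2U)\le\nu(U)+\nu(-U)+\Delta\le4\Delta .
\]
Thus $\DoF(H_{2,1})\le13/9<1.445$, compared with $1.4884$ in~\cite{EO}. We have not optimized these constants and do not claim that they are the best known.

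\section{Conclusion}
\label{sec:conclusion}

Both halves of the discontinuity found by Etkin and Ordentlich rest on very little arithmetic. For achievability, irrationality is needed only to keep finitely many received digits distinct. Independent random weights then make their spacing irrelevant to the degrees-of-freedom, although the spacing still affects the power at which the scheme becomes useful. For the converse, rationality is needed only to reach $pU+qV$ from $U$ and $V$ by finitely many subtractions, each of which costs a bounded multiple of the misalignment $\Delta$.

\end{document}
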